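# Necessity of the $P_0$ property for translation families of nonlinear complementarity problems, and a proof of Stone's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study whether the $P_0$ assumption can be removed from the global convergence theory of nonlinear complementarity problems. Let $F:\Re^n\to\Re^n$ be continuously differentiable, and consider the problems obtained by translating its argument and its value. We prove that if almost every feasible translate has exactly one solution, then $F$ is a $P_0$-function. No coercivity or nondegeneracy is assumed. The affine case settles Stone's 1981 conjecture that fully semimonotone $Q_0$-matrices are $P_0$-matrices. It also follows that $F$ is $P_0$ whenever almost every feasible translate admits a continuous iteration that converges locally and from every starting point, or a smooth merit function with bounded level sets and no spurious stationary points. If $F$ is $C^2$ and not $P_0$, and its solution sets are locally uniformly bounded, then every jointly continuous merit function has spurious local minimizers for an open set of translates.

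**Keywords:** Nonlinear complementarity problems, Smoothing function, Global convergence, $P_0$-function, Fully semimonotone matrix

**MSC:** 90C33, 65K05, 15B48

## 1 Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1.1}$$

Smoothing and semismooth Newton methods solve (1.1) by decreasing a merit function. To show that its stationary points are solutions, one usually assumes that $F$ is a $P_0$-function [1–3]. Zhu and Hao [4] used a Levenberg–Marquardt equation, which is always solvable, and stated global convergence without this assumption. The proof of their Theorem 4.1 obtains a stationary point of the smoothed merit function and then treats it as a zero. That inference already fails for $F(x)=1-x$ at $x=1/2$, with a small smoothing parameter. Their question remains: can a better smoothing function, merit function or iteration dispense with $P_0$?

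The $P_0$ property is invariant under translations, so we pose the question for the family

$$\mathrm{NCP}(p):\qquad x\ge l,\quad F(x)\ge r,\quad (x-l)^T(F(x)-r)=0, \tag{1.2}$$

where $p=(l,r)\in\Re^{2n}$. We call (1.2) a *translate*. It is *feasible* if its two inequalities have a common solution. For $F(x)=Mx$, the translates are the linear complementarity problems with matrix $M$ and arbitrary constant vector $q=Ml-r$. Our results are the following.

- If almost every feasible translate has exactly one solution, then $F$ is a $P_0$-function (Theorem 3.1).
- The same conclusion holds if almost every feasible translate admits a continuous iteration that converges locally and from every starting point, or a $C^1$ merit function with bounded level sets whose stationary points are solutions (Theorem 4.1).
- If $F$ is $C^2$ and not $P_0$, and solutions stay bounded for bounded $p$, then every merit function continuous in $(x,p)$ has spurious local minimizers for an open set of translates (Theorem 4.2).

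These statements concern the whole family (1.2). They do not prevent the solution of an individual problem outside the $P_0$ class. Nor do they exclude homotopy methods that work from almost every starting point [5].

The closest earlier work concerns uniqueness. Samelson, Thrall and Wesler [6] showed that unique solvability for *every* $q$ characterizes $P$-matrices, and Megiddo and Kojima [7] studied the nonlinear counterpart. Stone [8] proved that a $Q_0$-matrix is $P_0$ if the solution is unique throughout the interior of the cone of solvable $q$. He conjectured the same for fully semimonotone $Q_0$-matrices [8, 9], where uniqueness is guaranteed only inside nonsingular complementary cones. Murthy and Parthasarathy proved the conjecture for orders at most four and for several special classes [10, 11]. As far as we know, the general case has remained open. It follows from the affine case of Theorem 3.1.

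Orientation alone cannot give this theorem. The map $(z_1,z_2)\mapsto(z_1,z_1z_2)$ takes almost every value exactly once, yet its Jacobian determinant changes sign. We instead take an alternating sum of solution counts over the vertices of a small cube of translates. Distant solutions cancel in this sum, while a negative principal minor prevents the nearby ones from cancelling. To prove the latter, we use the classical exponential integrals of polyhedral cones [12] and a limit modelled on iterated residues [13].

We use the following notation. Vector inequalities are componentwise, $e_i$ is a unit vector, $\mathbf 1$ is the vector of ones, and $z_\pm=\max(\pm z,0)$. The principal submatrix of $A$ on $\gamma$ is $A_{\gamma\gamma}$, and the empty determinant is $1$. For a binary vector $s$, $|s|$ is its number of ones. "Almost every" refers to Lebesgue measure.

Section 2 treats the smoothing function of [4] and collects preliminary results. Section 3 proves the main theorem, and Section 4 applies it to global convergence. Section 5 gives examples.

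## 2 Smoothing function and preliminary results

A matrix is a $P_0$-matrix if all its principal minors are nonnegative. The map $F$ is a $P_0$-function if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. By Moré and Rheinboldt [14], a continuously differentiable $F$ on $\Re^n$ is a $P_0$-function if and only if every $F'(x)$ is a $P_0$-matrix.

The smoothing function used in [4] is

$$\varphi_\theta(\tau,a,b)=a+b-\sqrt{a^2+b^2-2\theta ab+2\tau^2},\qquad \theta\in[0,1].$$

For (1.2), let $\Phi_\tau(x)$ have components $\varphi_\theta(\tau,x_i-l_i,F_i(x)-r_i)$, and put $\Psi_\tau=\frac12\|\Phi_\tau\|_2^2$. We first determine when the inference made in [4] is valid.

**Proposition 2.1.** *Fix $\tau>0$ and $\theta\in[0,1]$. Every stationary point of $\Psi_\tau$ is a zero of $\Psi_\tau$, for every feasible translate, if and only if $F$ is a $P_0$-function.*

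Proof. Write $\varphi=\varphi_\theta(\tau,\cdot,\cdot)$. Its partial derivatives $\varphi_a,\varphi_b$ are positive, so $\Phi_\tau'(x)=D_a+D_bF'(x)$ with positive diagonal matrices $D_a,D_b$. For $D=\mathrm{diag}(d)$,

$$\det(D+M)=\sum_\gamma\det M_{\gamma\gamma}\prod_{i\notin\gamma}d_i. \tag{2.1}$$

Thus $\Phi'_\tau$ is nonsingular when $F$ is $P_0$, which is the standard proof of sufficiency.

Suppose that $M=F'(\bar x)$ has a negative principal minor. Then (2.1) takes both signs for $d>0$, so $(D+M^T)y=0$ for some $d>0$ and $y\neq0$.

The zero set of $\varphi$ is the curve $a,b>0$, $(1+\theta)ab=\tau^2$, on which $\varphi_a/\varphi_b=b/a$. Hence the map $(\varphi_a/\varphi_b,\ \varphi\varphi_b)$ sends this curve onto $(0,\infty)\times\{0\}$ and has a nonsingular derivative along it. For small $\lambda>0$, it therefore takes the value $(d_i,\lambda y_i)$ at some $(a_i,b_i)>0$.

The translate $l=\bar x-a$, $r=F(\bar x)-b$ is feasible. It satisfies $\Phi_\tau(\bar x)\ne0$ and $\nabla\Psi_\tau(\bar x)=\lambda(D+M^T)y=0$. □

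The remaining results of this section do not depend on a smoothing function.

**Definition 2.1.** *A solution $x$ of $\mathrm{NCP}(l,r)$ is regular if $(x-l)+(F(x)-r)>0$ and $\det F'(x)_{\gamma\gamma}\ne0$, where $\gamma=\{i:x_i>l_i\}$.*

**Lemma 2.1.** *For almost every $p$, all solutions of $\mathrm{NCP}(p)$ are regular. Every regular solution has arbitrarily small neighbourhoods that contain exactly one solution after any sufficiently small change of $p$ and locally $C^1$-small change of $F$.*

Proof. Fix $l$. The substitution $x=l+z_+$ identifies the solutions with those of

$$H(z):=F(l+z_+)-z_-=r. \tag{2.2}$$

Since $H$ is locally Lipschitz, it maps the coordinate hyperplanes to a null set. Elsewhere it is $C^1$, with $\det H'(z)=\det F'(x)_{\gamma\gamma}$. The theorems of Sard and Fubini give the first assertion.

Near a regular solution, (1.2) is the nonsingular square system $F_i(x)=r_i$ for $i\in\gamma$, $x_i=l_i$ for $i\notin\gamma$. The inverse function theorem gives the second assertion. □

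**Definition 2.2.** *The map $F$ is semimonotone if, whenever $x\ge y$ and $x\ne y$, some index $i$ satisfies $x_i>y_i$ and $F_i(x)\ge F_i(y)$. Solutions persist if, whenever a bounded open set $V$ contains a solution of $\mathrm{NCP}(p)$ and $\partial V$ contains none, all translates sufficiently close to $p$ have a solution in $V$.*

**Lemma 2.2.** *The map $F$ is semimonotone if either (a) no translate has two regular solutions, or (b) solutions persist.*

Proof. Suppose not. Choose a violating pair $b\ge l$ for which $S=\{i:b_i>l_i\}$ has least cardinality. Thus $F_S(b)<F_S(l)$. Put

$$V=\{x:\ l_i-1<x_i<b_i\ (i\in S),\quad |x_j-l_j|<1\ (j\notin S)\}.$$

Choose a regular value $r_S$ of $f(x_S):=F_S(x_S,l_{S^c})$ with $F_S(b)<r_S<F_S(l)$. For $j\notin S$, choose $r_j<\min_{\overline V}F_j$. By the minimality of $S$, every $x$ with $l\le x\le b$ has two properties:

(i) if $F_i(x)\ge r_i$ whenever $x_i<b_i$, then $x=b$ or $x_S<b_S$;

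(ii) if $F_i(x)\le r_i$ whenever $x_i>l_i$, then $x=l$ or $x_S>l_S$.

*Case (a).* Let $\Pi$ be the projection onto $[l_S,b_S]$. The map

$$x_S\mapsto x_S-\Pi(x_S-f(x_S)+r_S)$$

differs from the identity by a bounded map, so it has degree one on a large ball. It equals $x_S-l_S$ near $l_S$ and $x_S-b_S$ near $b_S$. Both zeros have index one, so there is a third zero $v_S$.

The point $v=(v_S,l_{S^c})$ satisfies the hypotheses of (i) and (ii). Hence $l_S<v_S<b_S$ and $f(v_S)=r_S$. Now $l$ and $v$ are two regular solutions of $\mathrm{NCP}(l,r)$, a contradiction.

*Case (b).* Consider $\mathrm{NCP}(l+t(b-l),r)$ for $t\in[0,1]$. A solution $x\in\overline V$ has $x_j=l_j$ for $j\notin S$, and it differs from $b$ because $F_S(x)\ge r_S$. By (i), $x_S<b_S$, so $x\in V$.

The set of $t$ for which there is a solution in $V$ is therefore closed. It is open in $[0,1]$ by persistence. It contains $0$ but not $1$, a contradiction. □

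## 3 The counting argument

We begin with an $m\times m$ matrix $A$. Let $c_1,\dots,c_{2m}$ be the columns of $C=[-A,\ I_m]$. For $\gamma\subseteq\{1,\dots,m\}$, put

$$B_\gamma=\gamma\cup\{m+i:i\notin\gamma\}.$$

Let $C_\gamma$ have $i$-th column $c_i$ if $i\in\gamma$, and $c_{m+i}$ otherwise. Then $|\det C_\gamma|=|\det A_{\gamma\gamma}|$. Define the rational function

$$R_A(\xi)=\sum_{\gamma:\ \det C_\gamma\ne0}\frac{|\det C_\gamma|}{\prod_{k\in B_\gamma}\xi^Tc_k}. \tag{3.1}$$

An index set $K$ is *closed* for $A$ if $a_{ij}=0$ for all $i\in K$ and $j\notin K$. Intersections of closed sets are closed.

**Lemma 3.1.** *Suppose that $\det A_{\alpha\alpha}<0$, that all proper principal minors of $A_{\alpha\alpha}$ are nonnegative, and that the only closed set containing $\alpha$ is $\{1,\dots,m\}$. Then no $c_k$ is zero, and $R_A$ is not identically zero.*

Proof. A closed set that meets $\alpha$ must contain $\alpha$. Otherwise $A_{\alpha\alpha}$ would be block triangular, and its determinant would be a product of two nonnegative minors. Hence the only closed set meeting $\alpha$ is the full index set.

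*Step 1: a pivot.* Choose a maximal proper subset $\beta$ of $\alpha$ with $\det A_{\beta\beta}\ne0$. It may be empty, and its minor is positive. Put $\sigma=\alpha\setminus\beta$.

Multiplication by $C_\beta^{-1}$ turns the pair $c_j,c_{m+j}$, in some order, into $-\hat Ae_j,e_j$. This defines the principal pivot transform $\hat A$, and

$$R_A(\xi)=|\det C_\beta|\,R_{\hat A}(C_\beta^T\xi).$$

A set $K$ is closed exactly when the vectors $c_j,c_{m+j}$ with $j\notin K$ span a space of dimension $m-|K|$. Therefore $A$ and $\hat A$ have the same closed sets.

For $\gamma\subseteq\sigma$, Schur's formula gives

$$\det\hat A_{\gamma\gamma}=\det A_{\beta\cup\gamma,\beta\cup\gamma}\big/\det A_{\beta\beta}.$$

So $\det\hat A_{\sigma\sigma}<0$, and all nonempty proper principal minors of $\hat A_{\sigma\sigma}$ vanish.

*Step 2: a cycle.* On $\sigma$, draw an arc $j\to i$ when $\hat a_{ij}\ne0$, allowing loops. Since $\hat A_{\sigma\sigma}$ is nonsingular, there is a directed cycle. A shortest cycle has no further arcs among its vertices, so its principal minor is nonzero. It must therefore pass through all of $\sigma$.

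Thus column $j$ of $\hat A_{\sigma\sigma}$ has exactly one nonzero entry, in row $\pi(j)$, where $\pi$ is a cyclic permutation of $\sigma$. Moreover,

$$\prod_{j\in\sigma}(-\hat a_{\pi(j)j})=-\det\hat A_{\sigma\sigma}>0. \tag{3.2}$$

*Step 3: an ordering.* Start with $K=\sigma$. While $K$ is not the full index set, it is not closed. We can then add an index $j\notin K$ such that $\hat a_{ij}\ne0$ for some $i\in K$. Renumber the indices so that $\sigma$ receives the largest numbers and the added indices receive successively smaller ones.

Every column of $\hat A$ is nonzero, and hence so is every $c_k$. Call the position of the last nonzero entry of a vector its *level*, and let $\pi(j)$ be the level of $\hat Ae_j$. This agrees with Step 2 on $\sigma$, and $\pi(j)>j$ outside $\sigma$. Consequently, the only sets permuted by $\pi$ are $\emptyset$ and $\sigma$.

*Step 4: a limit.* Evaluate $R_{\hat A}$ at $(t,t^2,\dots,t^m)$ and let $t\to\infty$. The denominator of each term has degree equal to the sum of the levels of its columns.

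In a nonsingular matrix, at most $k$ columns have level at most $k$. This degree is therefore at least $m(m+1)/2$, with equality exactly when the levels are distinct. For the term indexed by $\gamma$, equality means that $\pi$ permutes $\gamma$.

In that case the matrix is triangular up to a permutation of columns. Its absolute determinant is the absolute value of the product of the last nonzero entries of its columns. By Step 3 and (3.2),

$$\lim_{t\to\infty}t^{m(m+1)/2}R_{\hat A}(t,\dots,t^m)=1+\operatorname{sgn}\prod_{j\in\sigma}(-\hat a_{\pi(j)j})=2.$$

Hence $R_A\not\equiv0$. □

For $g\in\Re^{2m}$, let $N_A(g)$ be the number of solutions of the translate $g$ of the map $y\mapsto Ay$.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, there is $g\in\Re^{2m}$ such that the translates $g+s$, $s\in\{0,1\}^{2m}$, have finitely many solutions, all regular, and*

$$\sum_{s\in\{0,1\}^{2m}}(-1)^{|s|}N_A(g+s)\ne0. \tag{3.3}$$

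Proof. Let $\nu(q)$ count the nonsingular $C_\gamma$ with $q\in C_\gamma\Re^m_+$. Solutions $y$ of the translate $g$ correspond to complementary vectors $v=(y,Ay)-g\ge0$ with $Cv=-Cg$. Thus $N_A(g)=\nu(-Cg)$ whenever all solutions are regular. Define

$$D(q)=\sum_s(-1)^{|s|}\nu(q-Cs).$$

For one cone $C_\gamma\Re^m_+$, taking the differences along its own $m$ generators turns its indicator into that of $C_\gamma[0,1)^m$. Hence $D$ is bounded and has bounded support.

Suppose that all $\xi^Tc_k$ are nonzero. The integral of $\exp(-\xi^Tq)$ over this parallelepiped is

$$|\det C_\gamma|\prod_{k\in B_\gamma}\frac{1-\exp(-\xi^Tc_k)}{\xi^Tc_k}.$$

Each remaining difference, with $k\notin B_\gamma$, multiplies the integral by $1-\exp(-\xi^Tc_k)$. Summing over $\gamma$ gives

$$\int D(q)\exp(-\xi^Tq)\,dq=R_A(\xi)\prod_{k=1}^{2m}\big(1-\exp(-\xi^Tc_k)\big).$$

By Lemma 3.1, the right side is nonzero for some such $\xi$. So $D\ne0$ on a set of positive measure. Since $C$ is surjective, $D(-Cg)\ne0$ on a set of $g$ of positive measure. Removing the finitely many null sets given by Lemma 2.1 completes the proof. □

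We can now prove the main result.

**Theorem 3.1.** *Let $F:\Re^n\to\Re^n$ be continuously differentiable. If almost every feasible translate has exactly one solution, then $F$ is a $P_0$-function.*

Proof. Let $N(p)$ count the solutions of $\mathrm{NCP}(p)$, and let $\chi(p)$ be the indicator of feasibility. By assumption, $N=\chi$ almost everywhere. Two regular solutions of one translate would give $N\ge2$ on an open set. Hence $F$ is semimonotone by Lemma 2.2(a).

Suppose that $F$ is not a $P_0$-function.

*Step 1: a linear model.* Choose $\alpha$ of least cardinality such that $\det F'(x)_{\alpha\alpha}<0$ somewhere. In the open set where this holds, choose $\bar x$ at which $F'$ has the largest number of nonzero entries. The zero pattern of $F'$ is then constant near $\bar x$.

Let $I$ be the smallest set that contains $\alpha$ and is closed for $F'(\bar x)$. Let $J$ be its complement, possibly empty. Put $m=|I|$ and $A=F'(\bar x)_{II}$. This matrix satisfies the assumptions of Lemma 3.1, so we may take $g$ from Lemma 3.2.

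Choose an open box $\Omega_I\times\Omega_J$ around $\bar x$ on which $F_I$ is independent of $x_J$ and $F_J>F_J(\bar x)-\mathbf 1$. As $\delta\downarrow0$, the maps

$$G_\delta(y)=\delta^{-1}\big(F_I(\bar x_I+\delta y,\bar x_J)-F_I(\bar x)\big)$$

converge to $y\mapsto Ay$ in $C^1$ on bounded sets.

*Step 2: a nonnegative direction.* By Brouwer's theorem, the variational inequality for $A$ on the unit simplex has a solution $\bar y$. Thus $A\bar y\ge\lambda\mathbf 1$ for some $\lambda$, with equality on the support of $\bar y$. If $\lambda<0$, the points $\bar x$ and $(\bar x_I+\delta\bar y,\bar x_J)$ violate semimonotonicity for small $\delta$. Therefore $A\bar y\ge0$.

Scale $(\bar y,A\bar y)$ to a vector $u\ge0$ whose largest entry is $u_{k_0}=1$. Define the finite family

$$g_{j,s}=g+ju+s,\qquad j=0,\dots,4^m+1,\quad s\in\{0,1\}^{2m}.$$

Since $u$ lies in the graph of $A$, adding $ju$ merely shifts the solutions of the linear problem. They remain regular, and

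$$N_A(g_{j,s})=N_A(g+s). \tag{3.4}$$

*Step 3: nonlinear translates.* Choose $\rho$ so that $(-\rho,\rho)^{2m}$ contains every $g_{j,s}$, and also $(y,Ay)$ for every solution $y$ of these linear problems.

For all sufficiently small $\delta>0$ and $w\in\Re^{2m}$, the translate $g_{j,s}+w$ of $G_\delta$ has exactly $N_A(g_{j,s})$ solutions with $\|(y,G_\delta(y))\|_\infty\le\rho$. Indeed, each linear solution continues uniquely by Lemma 2.1. Any further solutions in this range would, as $(\delta,w)\to0$, accumulate at a linear solution and contradict that uniqueness.

Fix such a $\delta$ with $\bar x_I+\delta[-\rho,\rho]^m\subset\Omega_I$. Keep $w$ so small that all $g_{j,s}+w$ lie in $(-\rho,\rho)^{2m}$. Define translates $p_{j,s}$ of $F$ by

$$(l_I,r_I)=(\bar x_I,F_I(\bar x))+\delta(g_{j,s}+w),$$

with a common choice of $l_J\in\Omega_J$ and $r_J<F_J(\bar x)-\mathbf 1$. The triple $(w,l_J,r_J)$ ranges over a nonempty open subset of $\Re^{2n}$. We can therefore choose it so that

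$$N(p_{j,s})=\chi(p_{j,s})\quad\text{for all }j,s. \tag{3.5}$$

*Step 4: the alternating sum of $N$.* Put

$$\zeta(x)=\delta^{-1}\big(x_I-\bar x_I,\ F_I(x)-F_I(\bar x)\big).$$

Call $x$ *near* if $\|\zeta(x)\|_\infty\le\rho$, and *far* otherwise.

Let $x$ be a near solution of $\mathrm{NCP}(p_{j,s})$, and put $x'=(x_I,l_J)\in\Omega_I\times\Omega_J$. Then $x\ge x'$, and $F_i(x)=r_i<F_i(x')$ whenever $x_i>x_i'$. Semimonotonicity forces $x=x'$. Thus $x$ comes from one of the solutions counted in Step 3. Conversely, each such solution $y$ gives the near solution $(\bar x_I+\delta y,l_J)$. By (3.4), there are exactly $N_A(g+s)$ near solutions.

Now let $x$ be a far solution of one of these translates. All entries of $\zeta(x)$ exceed $-\rho$, so $\zeta_k(x)>\rho$ for some $k$. The corresponding inequality in (1.2) is strict at $x$ for every translate in the family. Whether $x$ solves $\mathrm{NCP}(p_{j,s})$ is therefore independent of $s_k$, and its contributions to the alternating sum over $s$ cancel in pairs.

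All counts are finite by (3.5). Consequently, for every $j$,

$$\sum_s(-1)^{|s|}N(p_{j,s})=\sum_s(-1)^{|s|}N_A(g+s)\ne0. \tag{3.6}$$

*Step 5: the alternating sum of $\chi$.* The function $\chi$ is nonincreasing in each coordinate. For each of the $4^m$ vectors $s$, the sequence $\chi(p_{j,s})$ thus changes at most once as $j$ increases. Hence some $j\le4^m$ satisfies $\chi(p_{j,s})=\chi(p_{j+1,s})$ for all $s$.

If $s_{k_0}=0$, then $u\ge e_{k_0}$ gives

$$p_{j,s}\le p_{j,s+e_{k_0}}\le p_{j+1,s}.$$

For this $j$, the value $\chi(p_{j,s})$ is therefore independent of $s_{k_0}$. Its alternating sum vanishes, which contradicts (3.5) and (3.6). □

A matrix is $Q_0$ if every feasible linear complementarity problem with that matrix is solvable. It is *fully semimonotone* if all its principal pivot transforms define semimonotone linear maps.

**Corollary 3.1 (Stone's conjecture).** *Every fully semimonotone $Q_0$-matrix is a $P_0$-matrix.*

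Proof. By the $Q_0$ property and Lemma 2.1, almost every feasible translate has a regular solution. Pivoting on its support gives an equivalent problem with a semimonotone matrix $\hat M$ and a constant vector $\hat q>0$. A nonzero solution $y$ would satisfy $(\hat My)_i=-\hat q_i<0$ throughout its support, which is impossible. The solution is therefore unique, and Theorem 3.1 applies. □

## 4 Necessity of the $P_0$ property for global convergence

We now apply Theorem 3.1 to iterations and merit functions. A *merit function* for a translate is any nonnegative function on $\Re^n$ that vanishes exactly at its solutions. In the next definition, $\tau^k$ collects any smoothing or regularization parameters.

**Definition 4.1.** *A continuous method for a translate assigns to each $x^0\in\Re^n$ a sequence $(x^k,\tau^k)\in\Re^n\times\Re^d$, $k\ge1$, each term of which depends continuously on $x^0$. Here $d\ge0$.*

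- *It is globally convergent if every run has an accumulation point $(x^*,0)$ with $x^*$ a solution.*
- *It is locally convergent if each regular solution $x^*$ admits an open neighbourhood $W(x^*)$ of $(x^*,0)$ such that $x^k\to x^*$ for every run that starts at $x^*$ or enters $W(x^*)$.*

**Theorem 4.1.** *For a continuously differentiable $F$, the following are equivalent.*

*(a) $F$ is a $P_0$-function, and almost every feasible translate is solvable.*

*(b) Almost every feasible translate has exactly one solution.*

*(c) Almost every feasible translate admits a continuous method that is both globally and locally convergent.*

*(d) Almost every feasible translate admits a $C^1$ merit function with bounded level sets whose stationary points are all solutions.*

Proof. By Lemma 2.1, we may restrict attention to translates whose solutions are all regular.

Theorem 3.1 gives (b)⇒(a). Suppose that (a) holds. Two regular solutions would continue to distinct solutions $x,y$ for $F^\varepsilon(x)=F(x)+\varepsilon x$, with $\varepsilon>0$ small. Complementarity gives

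$$(x_i-y_i)(F_i^\varepsilon(x)-F_i^\varepsilon(y))\le0\quad\text{for all }i.$$

The $P_0$ property makes one of these products positive. This contradiction proves (b).

If $x^*$ is the unique solution, the sequence $x^k=x^*$ and the function $\|x-x^*\|_2^2$ give (c) and (d).

Suppose that (c) holds. For each solution $x^*$, let $U(x^*)$ be the set of starting points whose runs enter $W(x^*)$. These sets are open by continuity and disjoint by local convergence. They cover $\Re^n$ by global convergence. Also $x^*\in U(x^*)$, since the run from $x^*$ cannot converge to another solution. As $\Re^n$ is connected, there is exactly one solution.

Suppose that (d) holds. The merit function attains its minimum, so a solution exists. If there were two, the function would have a positive minimum on a small sphere that surrounds the first and excludes the second. Bounded level sets imply the Palais–Smale condition. The mountain pass theorem [15] would then give a stationary point of positive value, a contradiction. □

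The use of the mountain pass theorem for complementarity problems follows Facchinei [16]. The substance of Theorem 4.1 is that (c) and (d) imply (a), even though the method or merit function may be chosen separately for each translate.

Methods with backtracking or random perturbations need not be continuous, and they may escape saddle points. Under stronger assumptions on $F$, the next theorem shows that they still face spurious local minimizers.

**Theorem 4.2.** *Let $F$ be twice continuously differentiable and not a $P_0$-function. Assume that the solutions of $\mathrm{NCP}(p)$ remain bounded when $p$ ranges over a bounded set. Let $\Psi(x,p)$ be continuous, with $\Psi(\cdot,p)$ a merit function for each $p$. Then, for all $p$ in a nonempty open set, $\Psi(\cdot,p)$ has a local minimizer that is not a solution.*

Proof. We first show that solutions do not persist. Suppose that they do. Then $F$ is semimonotone by Lemma 2.2(b). In particular, $x=l$ is the only solution when $r<F(l)$.

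The set of solvable translates is therefore nonempty. It is closed by boundedness, and open by persistence applied to a large ball. Hence every translate is solvable. By Theorem 3.1 and Lemma 2.1, some translate $(l,r)$ has two regular solutions.

Choose $v$ with $r-v<F(l)$, and put $h(z,t)=H(z)+tv$, with $H$ as in (2.2). Divide $\Re^n\times[0,1]$ into faces according to the signs of the $z_i$ and whether $t=0$, $0<t<1$ or $t=1$. Each face has dimension at most $n+1$, and $h$ is $C^2$ on it. By Sard's theorem, a small change of $r$ makes it a regular value on every face. This change preserves the two regular solutions and the inequality $r-v<F(l)$.

The set $h^{-1}(r)$ is compact and misses all faces of dimension less than $n$. At a point on an $n$-dimensional face, the implicit function theorem gives exactly one half-arc in each adjacent $(n+1)$-dimensional face. There are two adjacent faces if $0<t<1$, and one otherwise. Hence

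$$Z=\{(x,t):\ 0\le t\le1,\ x\text{ solves }\mathrm{NCP}(l,r-tv)\},$$

which is homeomorphic to $h^{-1}(r)$, is a compact one-dimensional manifold. Its boundary consists of its points with $t\in\{0,1\}$.

There are at least two boundary points at $t=0$ and exactly one at $t=1$. Since a component has at most two boundary points, some component $Z_0$ does not reach $t=1$. Let $t^*<1$ be the largest value of $t$ on $Z_0$, and choose $\varepsilon>0$ with $2\varepsilon<\operatorname{dist}(Z_0,Z\setminus Z_0)$.

Let $V$ be the open $\varepsilon$-neighbourhood of $\{x:(x,t^*)\in Z_0\}$. At $t^*$ there is a solution in $V$ and none on $\partial V$. For $t$ slightly larger there is none in $V$. This contradicts persistence.

Thus persistence fails for some $\bar p$ and some bounded open set $V$ containing a solution $\bar x$. We have $\Psi(\bar x,\bar p)=0<\min_{\partial V}\Psi(\cdot,\bar p)$. Hence some $p$ near $\bar p$ satisfies

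$$0<\min_{\overline V}\Psi(\cdot,p)<\min_{\partial V}\Psi(\cdot,p).$$

These inequalities hold on an open set of $p$, and they give a local minimizer of positive value in $V$. □

For affine problems, any merit function with the two properties in Theorem 4.1(d) can be replaced by the one already used in [4], in the following sense.

**Corollary 4.1.** *Fix $M$. Suppose that, for almost every $q\in\Re^n$, problem (1.1) with $F(x)=Mx+q$ admits a method as in Theorem 4.1(c) or a merit function as in Theorem 4.1(d). Then, for every $q$ and every $\theta\in[0,1)$, the function $\Psi_0$ has bounded level sets and all its stationary points are solutions.*

Proof. Theorem 4.1 shows that $M$ is $P_0$. The set of solvable $q$ is dense, and it is a finite union of closed cones. Hence every $q$ is solvable. By Aganagić and Cottle [17], for such a $P_0$-matrix the problem with $q=0$ has only the zero solution.

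For $q=0$, the map $\Phi_0$ is positively homogeneous and vanishes only at the origin, so its norm is coercive. Changing $q$ changes $\Phi_0$ by a bounded amount, since $\varphi_\theta(0,\cdot,\cdot)$ is Lipschitz. Finally, for $\theta\in[0,1)$ and a $P_0$-function, $\Psi_0$ is $C^1$ and its stationary points are solutions [2]. □

## 5 Examples

The following examples illustrate the scope of the assumptions.

**Example 5.1.** *Solvability is needed in Theorem 3.1.* Let $F(x)=(x_2,x_1)^T$ and $q=F(l)-r$. Every translate is feasible. There is exactly one solution if $q_1q_2>0$, and none if $q_1q_2<0$. Thus almost every *solvable* translate has a unique solution, although $\det F'=-1$. Here $R_{F'}(\xi)=2/(\xi_1\xi_2)$.

**Example 5.2.** *Almost every starting point is not enough in Theorem 4.1(c).* Let $F(x)=-x$ on $\Re$. For $l<-r$, the solutions are $l$ and $-r$. Choose an affine coordinate $y$ in which they are $\pm1$. The continuous iteration $y\mapsto y^{1/3}$ is locally convergent and converges to a solution from every $y\ne0$.

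For this $F$, the merit function $\min(x-l,-x-r)^2$ has no spurious local minimizer on any feasible translate. Hence the translates in Theorem 4.2 cannot always be chosen feasible.

**Example 5.3.** *Spurious minimizers occur on solvable problems.* Let

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The function $\frac12x^TMx+q^Tx$ is coercive on $\Re^2_+$, so every $q$ is solvable. Each solution satisfies $\|x\|_2^2\le x^TMx=-q^Tx$, so the boundedness assumption of Theorem 4.2 holds. Since $\det M<0$, every merit function continuous in $(x,q)$ has spurious local minimizers for an open set of solvable problems.

## 6 Conclusion

We have shown that a continuously differentiable map is a $P_0$-function whenever almost every feasible translate of its complementarity problem has exactly one solution. The affine case proves Stone's conjecture. For translation families, the $P_0$ assumption therefore cannot be removed by a continuous iteration that converges locally and from every starting point, or by a smooth merit function with bounded level sets and no spurious stationary points. Guarantees beyond $P_0$ must restrict the data or the starting points, or use methods outside these two classes.

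## References

[1] Facchinei F., Soares J., A new merit function for nonlinear complementarity problems and a related algorithm, SIAM J. Optim., 1997, 7, 225-247.

[2] Kanzow C., Kleinmichel H., A new class of semismooth Newton-type methods for nonlinear complementarity problems, Comput. Optim. Appl., 1998, 11, 227-251.

[3] Kanzow C., Pieper H., Jacobian smoothing methods for nonlinear complementarity problems, SIAM J. Optim., 1999, 9, 342-373.

[4] Zhu J., Hao B., A new smoothing method for solving nonlinear complementarity problems, Open Math., 2019, 17, doi:10.1515/math-2019-0011.

[5] Watson L.T., Solving the nonlinear complementarity problem by a homotopy method, SIAM J. Control Optim., 1979, 17, 36-46.

[6] Samelson H., Thrall R.M., Wesler O., A partition theorem for Euclidean n-space, Proc. Amer. Math. Soc., 1958, 9, 805-807.

[7] Megiddo N., Kojima M., On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Program., 1977, 12, 110-130.

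[8] Stone R.E., Geometric aspects of the linear complementarity problem, Ph.D. thesis, Stanford University, 1981.

[9] Cottle R.W., Stone R.E., On the uniqueness of solutions to linear complementarity problems, Math. Program., 1983, 27, 191-213.

[10] Murthy G.S.R., Parthasarathy T., Some properties of fully semimonotone, $Q_0$-matrices, SIAM J. Matrix Anal. Appl., 1995, 16, 1268-1286.

[11] Murthy G.S.R., Parthasarathy T., Fully copositive matrices, Math. Program., 1998, 82, 401-411.

[12] Barvinok A., Integer Points in Polyhedra, European Mathematical Society, Zürich, 2008.

[13] Brion M., Vergne M., Arrangement of hyperplanes I: Rational functions and Jeffrey-Kirwan residue, Ann. Sci. École Norm. Sup., 1999, 32, 715-741.

[14] Moré J.J., Rheinboldt W.C., On P- and S-functions and related classes of n-dimensional nonlinear mappings, Linear Algebra Appl., 1973, 6, 45-68.

[15] Ambrosetti A., Rabinowitz P.H., Dual variational methods in critical point theory and applications, J. Funct. Anal., 1973, 14, 349-381.

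[16] Facchinei F., Structural and stability properties of $P_0$ nonlinear complementarity problems, Math. Oper. Res., 1998, 23, 735-745.

[17] Aganagić M., Cottle R.W., A note on Q-matrices, Math. Program., 1979, 16, 374-377.
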